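# A short proof of the existence of optimal tolls for bounded value-of-time distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite multicommodity network with fixed demands, whose users' values of time follow an arbitrary distribution on a bounded interval. We give a short proof of the theorem of Marcotte and Zhu that some vector of arc tolls, unrestricted in sign, makes a system-optimal flow an equilibrium. The tolls can be chosen nonnegative if that flow is componentwise minimal, as it is when delays are positive and nondecreasing. The proof consists of one minimization and one application of Farkas' lemma to a finite system. It dispenses with the polyhedrality lemma of the original argument, to which we give a counterexample.

*Keywords:* Network equilibrium; Value of time; Optimal tolls; Farkas' lemma

## 1. Introduction

When all users of a congested network trade time for money at the same rate, marginal cost pricing turns a flow of least total delay into an equilibrium (Beckmann et al. [1]). When the value of time (VOT) differs among users, a single toll vector must suit all of them at once. For finitely many user classes, Yang and Huang [2], Fleischer et al. [3] and Karakostas and Kolliopoulos [4] obtained such a vector from linear programming duality. Cole et al. [5] treated a continuum of classes and a single origin–destination pair, by a fixed point argument followed by a passage to the limit. The multicommodity theorem for a continuum of classes is due to Marcotte and Zhu [6, Theorem 3.1]. Their argument, the shortest previous one known to us, rests on a lemma stating that a certain set of moments is a polyhedron.

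Later work has addressed tradable credits under a continuous VOT distribution (Zhu et al. [7]), pricing in finite-dimensional allocation games (Harks and Schwarz [8]), and dynamic flows with finitely many populations (Graf et al. [9]). Su et al. [10] use Kantorovich duality to give a finite-dimensional description of social optima in congestion games with a continuum of valuations.

The purpose of this note is to prove the theorem of [6] by a direct exchange argument. Once users have been assigned to paths, a toll deters all users of a path $p$ from moving to a path $q$ as soon as it deters the most tempted ones. Equilibrium therefore imposes only finitely many linear inequalities on the tolls. If these are inconsistent, Farkas' lemma tells us how to improve the assignment. No discretization, fixed point theorem, constraint qualification or study of moment sets is needed.

The objective that we minimize is that of [2,6], and the use of minimal flows follows [3]. The principle that prices exist when no exchange is profitable goes back at least to the cyclical monotonicity theorems of Rockafellar [11] and Rochet [12]. Keeping only the extreme type for each pair of alternatives is the device behind the allocation graphs of mechanism design (see Vohra [13]). Our contribution is to apply these ideas to arc tolls, with Farkas certificates in the role of cycles.

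Section 2 sets up the model and explains why the argument of [6] has to be replaced. Section 3 contains the proof. Section 4 describes the set of all optimal tolls and discusses their sign.

## 2. The multiclass model

Consider a finite directed network with arc set $A$ and a set $K$ of origin–destination pairs. Pair $k$ has a fixed demand $b_k\ge 0$ and a finite, nonempty set $P_k$ of elementary paths. Let $P$ be the disjoint union of the $P_k$, and let $\Delta$ be the arc–path incidence matrix, with columns $\Delta_p$. The feasible path flows and arc flows form the polytopes

$$\Omega_v=\Big\{u\in\mathbb R^P_+:\ \sum_{p\in P_k}u_p=b_k\ \ \forall k\in K\Big\},\qquad \Omega_x=\Delta\Omega_v .$$

Arc delays are given by a function $F:\Omega_x\to\mathbb R^A$, which need not be separable, continuous or monotone. A flow is *system optimal* if it minimizes $\langle F(X),X\rangle$ over $\Omega_x$.

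The VOT $\alpha$ is distributed according to a probability measure $\mu$ on $[0,\alpha_{\max}]$, where $\alpha_{\max}<\infty$. Null sets and essential suprema refer to $\mu$. An *assignment* is a measurable map $v:[0,\alpha_{\max}]\to\Omega_v$, and its *total flow* is

$$X(v)=\int\Delta v(\alpha)\,d\mu(\alpha).$$

An assignment $v$ is an *equilibrium* under a toll vector $T\in\mathbb R^A$ if, for almost every $\alpha$,

$$\big\langle \alpha F(X(v))+T,\ \Delta(v(\alpha)-u)\big\rangle\le 0\qquad\forall u\in\Omega_v. \tag{1}$$

In words, almost every class uses only paths that are cheapest for it. The model of [6] is the case $d\mu=h(\alpha)\,d\alpha$. Its arc flow densities are $x(\alpha)=h(\alpha)\Delta v(\alpha)$, which are square-integrable whenever $h$ is, and (1) is then condition (9) of [6].

We say that $T$ *induces* $X^*\in\Omega_x$ if some equilibrium under $T$ has total flow $X^*$. As in [6], an *optimal toll* is one that induces a given system-optimal flow.

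A flow $X^*\in\Omega_x$ is *minimal* if no other $Y\in\Omega_x$ satisfies $Y\le X^*$. If $F$ is positive and nondecreasing for the componentwise order, then every system-optimal flow is minimal, since such a $Y$ would give

$$\langle F(Y),Y\rangle\le\langle F(X^*),Y\rangle<\langle F(X^*),X^*\rangle .$$

From now on, fix $X^*\in\Omega_x$ and let $c_p=\langle F(X^*),\Delta_p\rangle$ be the delay of path $p$ at $X^*$. Consider the following program over assignments:

$$\min_v\ C(v)=\int\alpha\,\langle c,v(\alpha)\rangle\,d\mu(\alpha)\qquad\text{subject to}\quad X(v)=X^*. \tag{2}$$

With the constraint relaxed to $X(v)\le X^*$, this is the program of [2] when $\mu$ has finite support, and the tolls are its multipliers. For general $\mu$, the difficulty is to show that multipliers exist. To this end, Marcotte and Zhu pass to the set

$$\bar\Omega=\Big\{(X,\bar X):\ X=X(v),\ \ \bar X=\int\alpha\,\Delta v(\alpha)\,d\mu(\alpha)\ \text{ for some assignment } v\Big\},$$

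which [6, Lemma 3.1] asserts to be a polyhedron.

That assertion fails already for two parallel arcs, unit demand and $\mu$ uniform on $[0,1]$. Given $X_1=s$, the moment $\bar X_1$ is smallest when $v_1$ is the indicator of $[0,s]$, and largest when it is the indicator of $[1-s,1]$. The projection of $\bar\Omega$ onto the coordinates $(X_1,\bar X_1)$ is therefore

$$\{(s,t):\ 0\le s\le1,\ \ s^2/2\le t\le s-s^2/2\},$$

a region bounded by two parabolas. Hence linear programming duality cannot be applied over $\bar\Omega$.

## 3. A finite formulation of the toll problem

We use two textbook facts.

**(A)** A continuous linear functional attains its minimum on any nonempty, closed, bounded and convex subset of a Hilbert space [14, Corollary 3.23].

**(B)** (Farkas' lemma [15, Section 7.3].) If a finite system $BT\ge g$ has no solution, then some $y\ge0$ satisfies $B^ty=0$ and $\langle g,y\rangle>0$. If it has no nonnegative solution, the same holds with $B^ty\le0$ in place of $B^ty=0$.

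Given an assignment $v$, let $U_p=\{\alpha:v_p(\alpha)>0\}$ be the set of classes that use path $p$. Call $(p,q)$ a *switch* if $p$ and $q$ are distinct paths in the same $P_k$ and $\mu(U_p)>0$. The largest gain that this switch offers to the users of $p$, before tolls, is

$$g_{pq}=\operatorname*{ess\,sup}_{\alpha\in U_p}\ \alpha\,(c_p-c_q).$$

It is finite because $\alpha$ is bounded.

**Lemma 3.1.** *An assignment $v$ with total flow $X^*$ is an equilibrium under $T$ if and only if*

$$\langle T,\Delta_q-\Delta_p\rangle\ \ge\ g_{pq}\qquad\text{for every switch }(p,q). \tag{3}$$

**Proof.** Condition (1) says that $\alpha c_p+\langle T,\Delta_p\rangle\le\alpha c_q+\langle T,\Delta_q\rangle$ for every switch $(p,q)$ and almost every $\alpha\in U_p$. This is (3). $\square$

**Theorem 3.1.** *Let $\mu$ be any probability measure on $[0,\alpha_{\max}]$. Every flow $X^*\in\Omega_x$, and in particular every system-optimal flow, is induced by some $T\in\mathbb R^A$. If $X^*$ is minimal, then $T$ can be chosen nonnegative.*

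**Proof.** The assignments with total flow $X^*$ form a closed, bounded and convex subset of $L^2(\mu;\mathbb R^P)$. It contains a constant map, since $X^*\in\Omega_x$. By (A), program (2) has an optimal solution $v$. It suffices to solve the system (3) associated with $v$.

Suppose that (3) has no solution. By (B), there are weights $y_{pq}\ge0$ on the switches such that

$$z:=\sum y_{pq}(\Delta_q-\Delta_p)=0\qquad\text{and}\qquad\sum y_{pq}\,g_{pq}>0 .$$

Choose $\eta>0$ with $\sum y_{pq}(g_{pq}-\eta)>0$. By the definition of $g_{pq}$, the set

$$S_{pq}=\{\alpha\in U_p:\ \alpha(c_p-c_q)>g_{pq}-\eta\}$$

has positive measure, so $m_{pq}=\int_{S_{pq}}v_p\,d\mu$ is positive and $f_{pq}=v_p\mathbf 1_{S_{pq}}/m_{pq}$ has integral one. For each switch, move a mass $\varepsilon y_{pq}$ of these users from $p$ to $q$. That is, with $e_p$ denoting the unit vectors of $\mathbb R^P$, put

$$w=v+\varepsilon\sum y_{pq}\,f_{pq}\,(e_q-e_p).$$

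Demands are preserved, and $w_p\ge\big(1-\varepsilon\sum_q y_{pq}/m_{pq}\big)v_p$. Thus $w$ is an assignment for small $\varepsilon>0$. It satisfies

$$X(w)=X^*+\varepsilon z,\qquad C(w)\le C(v)-\varepsilon\sum y_{pq}(g_{pq}-\eta)<C(v). \tag{4}$$

Since $z=0$, this contradicts the optimality of $v$.

Now let $X^*$ be minimal, and suppose that (3) has no nonnegative solution. Then (B) gives weights with $z\le0$, and the same construction gives (4). As $X(w)\in\Omega_x$ and $X(w)\le X^*$, minimality forces $z=0$, and we reach the same contradiction. $\square$

**Note:** If $F$ is a strictly monotone operator and $\mu(\{0\})=0$, then *every* equilibrium under $T$ has total flow $X^*$, by the usual argument. Let $v$ and $w$ be equilibria with total flows $X$ and $Y$. Adding their inequalities (1) and dividing by $\alpha$ gives $\langle F(X)-F(Y),\Delta(v(\alpha)-w(\alpha))\rangle\le0$ almost everywhere. Integration yields $\langle F(X)-F(Y),X-Y\rangle\le0$, whence $X=Y$.

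## 4. The set of optimal tolls

The existence proof is complete, and this section records two complements. First, Marcotte and Zhu state that the optimal tolls form a polyhedron, which they describe by means of their lemma. The statement is correct even though the lemma is not.

**Proposition 4.1.** *Let $v$ be any optimal solution of (2). The toll vectors that induce $X^*$ are exactly the solutions of the system (3) associated with $v$.*

**Proof.** Solutions of (3) induce $X^*$ by Lemma 3.1 above. Conversely, let $w$ be an equilibrium under $T$ with total flow $X^*$. By (1), the function

$$\alpha\mapsto\langle\alpha F(X^*)+T,\ \Delta(v(\alpha)-w(\alpha))\rangle$$

is nonnegative almost everywhere. Its integral is $C(v)-C(w)\le0$, so it vanishes almost everywhere. Thus $v$ is also an equilibrium under $T$, and (3) holds. $\square$

For minimal $X^*$, a nonnegative toll vector of least revenue is therefore found by minimizing $\langle T,X^*\rangle$ subject to (3) and $T\ge0$. This finite linear program is feasible and bounded below by zero, so its minimum is attained. We make no claim about running time, since the program requires a solution of (2) and may have exponentially many constraints.

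The second complement concerns signs. The statement of [6, Theorem 3.1] places no sign restriction on the tolls, so it is contained in the first assertion of our theorem. The proof in [6] aims at nonnegative multipliers and uses the minimality of $X^*$, which is the situation of our second assertion. Minimality is there inferred from the positivity of $F$ alone. The following example shows that positivity guarantees neither minimality nor nonnegative optimal tolls.

**Example 4.1.** Take nodes $o,1,2,d$, arcs $o1,o2,12,21,1d,2d$, unit demand from $o$ to $d$, and $\mu$ uniform on $[0,1]$. Let $X^*$ equal $1/2$ on every arc, which results from splitting the demand equally between the paths $o12d$ and $o21d$. Give every arc the positive delay $F_a(X)=1+\rho$, where $\rho=\|X-X^*\|_1$. Every feasible $X$ has $\|X\|_1\ge2$ and $\|X\|_1\ge3-\rho$, so

$$\langle F(X),X\rangle=\|X\|_1+\rho\|X\|_1\ge3+\rho .$$

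Hence $X^*$, whose total delay is 3, is the unique system optimum. Any assignment with total flow $X^*$ uses both three-arc paths. At equilibrium, comparing $o12d$ with $o1d$ and $o21d$ with $o2d$ gives, for some $\alpha,\beta>0$,

$$\alpha+T_{12}+T_{2d}\le T_{1d},\qquad \beta+T_{21}+T_{1d}\le T_{2d}.$$

Adding these shows that $T_{12}+T_{21}<0$ for every optimal toll.

## 5. Conclusion

For a bounded VOT distribution, the toll problem becomes a finite linear system once an optimal assignment has been fixed, and the optimality of that assignment makes the system solvable. Discrete, continuous and mixed distributions are covered by the same argument.

The proof of Theorem 3.1 uses nothing about the cost $\alpha c_p$ except that it is a bounded measurable function of the user's type. It therefore applies unchanged when types range over an arbitrary probability space and the path costs at $X^*$ are bounded measurable functions of the type, provided that tolls are still added to these costs arc by arc.
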